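# A Sharp Log-Log Bound on the Worst-Start Slowdown of the Extrapolated Algorithm for the Multiple-Set Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

Dang and Gao (2012) replaced the fixed step in the projection method of Censor et al. (2005) by an extrapolated step and observed large savings. We ask how much this replacement can lose on a given consistent multiple-set split feasibility problem. Each method is run from its own worst initial point in a ball of radius $R$ about a solution, with a fixed relaxation parameter in $(0,2)$. If the fixed-step method comes within $\varepsilon$ of the solution set in $K$ iterations, then the extrapolated method comes within $2\varepsilon$ in $O(K\ln\ln(R/\varepsilon)+\ln(R/\varepsilon))$ iterations. This holds for arbitrary closed convex sets, with constants independent of the problem. The double logarithm is attained by systems of linear equations and inequalities of growing dimension, and for the unrelaxed extrapolated step we find its exact coefficient. No such bound holds if the methods are compared only at a prescribed common initial point.

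## 1. Introduction

Let $C_1,\dots,C_t\subset\mathbb R^N$ and $Q_1,\dots,Q_r\subset\mathbb R^M$ be closed convex sets, and let $A$ be an $M\times N$ matrix. The multiple-set split feasibility problem (MSSFP) asks for a point of

$$S=\Big\{x\in\bigcap_{i=1}^tC_i:\ Ax\in\bigcap_{j=1}^rQ_j\Big\}.\tag{1.1}$$

We assume throughout that $S\ne\emptyset$. The case $t=r=1$ goes back to [1] and can be solved by Byrne's CQ algorithm [2]. For the general case, Censor et al. [3] choose positive weights $\alpha_i,\beta_j$ with total sum $1$, set

$$p(x)=\frac12\sum_{i=1}^t\alpha_i\operatorname{dist}(x,C_i)^2+\frac12\sum_{j=1}^r\beta_j\operatorname{dist}(Ax,Q_j)^2,\qquad L=\sum_i\alpha_i+\|A\|^2\sum_j\beta_j,$$

and iterate

$$y^{k+1}=y^k-\frac\sigma L\nabla p(y^k),\qquad 0<\sigma<2.\tag{1.2}$$

Following Pierra [4], Dang and Gao [5] replaced $\sigma/L$ by $s\max\{1/L,\lambda_k\}$, where $0<s<2$ and $\lambda_k$ is the value of $2p/\|\nabla p\|^2$ at the current iterate. This amounts to Polyak's step [6] for $\sqrt{2p}$; see also [7].

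The experiments in [5, 8] strongly favor extrapolation. Linear rates for extrapolated methods are known under regularity assumptions [4, 9], and a sharp rate is known for this step with $s=1$ on smooth strongly convex functions [10]. Such upper bounds do not compare the two methods on a given problem. The closest result that does is due to Bauschke, Deutsch, Hundal and Park [11]. They showed that the corresponding acceleration of a self-adjoint, nonnegative, nonexpansive linear iteration is at least as fast as the plain iteration, and that it can be slower for nonsymmetric products of projections. Their positive result rests on the spectral theorem, and we know of no counterpart for general convex sets.

We therefore ask: *on a given MSSFP, how much slower than (1.2) can the extrapolated algorithm be?*

At a prescribed common initial point the loss is unbounded, since linear convergence can become sublinear (Example 4.4). So we compare the guarantees that the methods give for the problem. Fix a closed ball $B$ of radius $R$ centered at a point of $S$. Let $K_{\rm f}(\varepsilon)$ be the least $k$ such that $k$ steps of (1.2) bring every point of $B$ within distance $\varepsilon$ of $S$. Define $K_{\rm e}(\varepsilon)$ in the same way for the extrapolated algorithm. For fixed $s$ and $\sigma$, put

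$$\Gamma(\Lambda)=\sup\frac{K_{\rm e}(2\varepsilon)}{K_{\rm f}(\varepsilon)+\Lambda},\tag{1.3}$$

where the supremum is over all dimensions, consistent problems, weights, balls and accuracies with $\ln(R/\varepsilon)=\Lambda$. The term $\Lambda$ in the denominator is needed because (1.2) may terminate in one step. We prove that, as $\Lambda\to\infty$,

$$\Big(\frac\sigma2-o(1)\Big)\ln\Lambda\ \le\ \Gamma(\Lambda)\ \le\ \frac{\sigma}{2s(2-s)}\ln\Lambda+O(1).\tag{1.4}$$

Thus the order $\ln\ln(R/\varepsilon)$ is exact for all $s,\sigma\in(0,2)$. The coefficient is exact for $s=1$, and we do not determine it for $s\neq1$.

Deducing an error bound from a convergence rate is a known idea; see, for example, [12]. The additional tool here is that the extrapolation factor, once above an explicit threshold, never decreases along the *fixed-step* iteration. The lower bound uses the zigzag of steepest descent studied by Akaike [13]. In our example the zigzag makes the extrapolated algorithm remove one after another the errors that (1.2) removes simultaneously.

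Section 2 establishes the properties of the extrapolation factor. Section 3 proves the upper bound, and Section 4 gives the two examples.

## 2. Preliminaries

We write $P_D$ for the projection onto $D$, and $d(x)=\operatorname{dist}(x,S)$.

**Lemma 2.1** (see [14]). *Let $D$ be a nonempty closed convex subset of a Euclidean space. Then*

(1) *$\langle w-P_Dw,\,w'-P_Dw\rangle\le0$ for all $w$ and all $w'\in D$;*

(2) *$\operatorname{dist}(\cdot,D)$ is convex;*

(3) *$\frac12\operatorname{dist}(\cdot,D)^2$ has gradient $I-P_D$, which is nonexpansive.*

As in [4], we use a product space. Put

$$Ex=\big((\sqrt{\alpha_i}\,x)_i,(\sqrt{\beta_j}\,Ax)_j\big),\qquad D=\prod_i\sqrt{\alpha_i}\,C_i\times\prod_j\sqrt{\beta_j}\,Q_j.$$

Then $\|E\|^2=L$, the function $f(x):=\sqrt{2p(x)}=\operatorname{dist}(Ex,D)$ is convex, and $\nabla p$ is $L$-Lipschitz. For $x\notin S$, let $\nu(x)$ be the unit vector $(Ex-P_DEx)/f(x)$. Then $g(x):=\nabla f(x)=E^T\nu(x)$ and $\nabla p=fg$. By convexity,

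$$\langle g(x),x-z\rangle\ge f(x)>0\qquad(z\in S).\tag{2.1}$$

Hence, off $S$, we may define the extrapolation factor and the length of the unrelaxed extrapolated step by

$$\lambda(x)=\frac{2p(x)}{\|\nabla p(x)\|^2}=\frac1{\|g(x)\|^2}\ge\frac1L,\qquad \ell(x)=\lambda(x)\|\nabla p(x)\|.\tag{2.2}$$

By (2.1), for $\gamma\ge0$ and $z\in S$,

$$\|x-\gamma\nabla p(x)-z\|^2\le\|x-z\|^2-\gamma\big(2\lambda(x)-\gamma\big)\|\nabla p(x)\|^2.\tag{2.3}$$

Thus both methods leave $B$ invariant and do not increase $d$. Since $\|\nabla p\|$ is bounded away from zero on the compact set $\{x\in B:d(x)\ge\varepsilon\}$, the numbers $K_{\rm f}(\varepsilon)$ and $K_{\rm e}(\varepsilon)$ are finite.

The next lemma shows that a fixed-step run that starts slowly stays slow.

**Lemma 2.2.** *Let $y^0\notin S$ and $q=1/(L\lambda(y^0))$, and suppose that $\sigma(1+q)<2$. Then the sequence (1.2) never meets $S$, the factors $\lambda(y^k)$ are nondecreasing, and*

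$$d(y^k)\ge(1-\sigma q)^k\,d(y^0).\tag{2.4}$$

*Proof.* Write $f_k,g_k,\nu_k$ for the values at $y^k$. Since $q\le1$, the hypothesis gives $\sigma q<1$. We have $y^0-y^1=(\sigma/L)f_0g_0$, so convexity yields $f_1\ge(1-\sigma q)f_0>0$. Hence $y^1\notin S$ and $f_0+f_1\ge\sigma f_0$.

Applying Lemma 2.1(1) twice gives $\langle\nu_0-\nu_1,P_DEy^0-P_DEy^1\rangle\ge0$. Since $P_DEy^k=Ey^k-f_k\nu_k$, it follows that

$$\langle g_0-g_1,y^0-y^1\rangle\ge\langle\nu_0-\nu_1,f_0\nu_0-f_1\nu_1\rangle=\frac{f_0+f_1}2\|\nu_0-\nu_1\|^2\ge\frac{\sigma f_0}{2L}\|g_0-g_1\|^2.$$

Thus $2\langle g_0-g_1,g_0\rangle\ge\|g_0-g_1\|^2$, which says that $\|g_1\|\le\|g_0\|$. So $\lambda(y^1)\ge\lambda(y^0)$, and the hypothesis holds again at $y^1$.

Finally, (2.1) gives $f_0\le\|g_0\|d(y^0)$. Hence $\|y^1-y^0\|\le\sigma q\,d(y^0)$ and $d(y^1)\ge(1-\sigma q)d(y^0)$. Induction completes the proof. □

**Lemma 2.3.** *Let $\rho,\kappa>0$, and suppose that $L\lambda(y)\le\kappa$ for all $y\in B$ with $d(y)\ge\rho$. Then, for $x\in B$ with $d(x)>\rho$,*

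$$\ell(x)\ge\frac{2\,(d(x)-\rho)}{1+\sqrt{1+\kappa}}.\tag{2.5}$$

*Proof.* We first show that

$$f(w)\ge\sqrt{L/\kappa}\,\big(d(w)-\rho\big)\qquad(w\in B).\tag{2.6}$$

We may assume $d(w)>\rho$. Let $y$ minimize $f$ on the closed ball with center $w$ and radius $d(w)-\rho$. Then $d(y)\ge\rho$, so $g(y)\ne0$, and optimality gives

$$w-y=(d(w)-\rho)\,g(y)/\|g(y)\|.$$

If $z$ is the center of $B$, then $\langle w-y,y-z\rangle\ge0$ by (2.1). Therefore $\|y-z\|\le\|w-z\|$ and $y\in B$. Hence $\|g(y)\|\ge\sqrt{L/\kappa}$, and (2.6) follows from $f(w)\ge\langle g(y),w-y\rangle$.

Now put $w=x-\nabla p(x)/L\in B$, $b=\|w-x\|$ and $a=d(x)-\rho$. Since $\nabla p$ is $L$-Lipschitz, $f(x)^2\ge f(w)^2+Lb^2$. Also $\ell(x)=f(x)^2/(Lb)$. If $b\ge a$, then $\ell(x)\ge a$, which implies (2.5). Otherwise (2.6) gives

$$\ell(x)\ge b+\frac{(a-b)^2}{\kappa b}=\frac1\kappa\Big(\frac{a^2}b+(1+\kappa)b-2a\Big)\ge\frac{2a}\kappa\big(\sqrt{1+\kappa}-1\big),$$

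which is (2.5). □

## 3. The Extrapolated Algorithm and Its Comparison with the Fixed Step

By (2.2), the maximum in the step of [5] always equals $\lambda_k$. The algorithm can therefore be written as follows.

*Algorithm 3.1* (see [5]). Choose $x^0\in\mathbb R^N$ and $0<s<2$. If $x^k\in S$, put $x^{k+1}=x^k$. Otherwise put

$$x^{k+1}=x^k-s\lambda(x^k)\nabla p(x^k).\tag{3.1}$$

**Theorem 3.2.** *There is an absolute constant $c_0$ with the following property. For every consistent MSSFP, every ball $B$ of radius $R$ centered in $S$, all $s,\sigma\in(0,2)$, and all $0<2\varepsilon\le\varepsilon'\le R$,*

$$K_{\rm e}(\varepsilon')\le\frac1{2s(2-s)}\left[\sigma K_{\rm f}(\varepsilon)\left(\ln\frac{\ln(R/\varepsilon)}{\ln(\varepsilon'/\varepsilon)}+c_0\right)+\frac{c_0}{2-\sigma}\ln\frac R\varepsilon\right].\tag{3.2}$$

*Proof.* Put $K=K_{\rm f}(\varepsilon)$, $\Lambda=\ln(R/\varepsilon)$, $\tau'=\ln(\varepsilon'/\varepsilon)$ and $b=2/(2-\sigma)>1$.

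*Step 1.* We show that

$$L\lambda(y)\le\frac{\sigma K}{\ln(d(y)/\varepsilon)}+b\qquad(y\in B,\ d(y)>\varepsilon).\tag{3.3}$$

Let $q=1/(L\lambda(y))$. If $\sigma(1+q)\ge2$, then $1/q\le\sigma/(2-\sigma)\le b$. Otherwise, start (1.2) at $y$. Lemma 2.2 and the definition of $K$ give $(1-\sigma q)^Kd(y)\le\varepsilon$. Consequently

$$\ln\frac{d(y)}\varepsilon\le-K\ln(1-\sigma q)\le\frac{K\sigma q}{1-\sigma q}.$$

So $1/q\le\sigma K/\ln(d(y)/\varepsilon)+\sigma$. Since $\sigma\le b$, (3.3) follows.

*Step 2.* We estimate one step of (3.1). Let $x^k\in B$ satisfy $\tau:=\ln(d(x^k)/\varepsilon)\ge\ln2$. By (3.3), Lemma 2.3 applies with

$$\rho=\frac{d(x^k)}{1+\tau}>\varepsilon,\qquad \kappa=\kappa(\tau):=\frac{\sigma K}{\tau-\ln(1+\tau)}+b.$$

By (2.3), $d(x^{k+1})^2\le d(x^k)^2-s(2-s)\ell(x^k)^2$. Using (2.5) and $1-\xi\le e^{-\xi}$, we obtain

$$d(x^{k+1})\le e^{-1/\phi(\tau)}d(x^k),\qquad \phi(\tau):=\frac{(1+1/\tau)^2\big(1+\sqrt{1+\kappa(\tau)}\big)^2}{2s(2-s)}.\tag{3.4}$$

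*Step 3.* Suppose that $x^0\in B$ and $d(x^k)>\varepsilon'$. The numbers $\tau_i=\ln(d(x^i)/\varepsilon)$, $i\le k$, decrease and lie in $(\tau',\Lambda]$. As $\phi$ is decreasing, (3.4) gives $\int_{\tau_{i+1}}^{\tau_i}\phi\ge1$ for $i<k$. Hence

$$K_{\rm e}(\varepsilon')\le1+\int_{\tau'}^\Lambda\phi(\tau)\,d\tau.\tag{3.5}$$

For $\tau\ge\ln2$ we have $(1+1/\tau)^2/(\tau-\ln(1+\tau))=1/\tau+O(\tau^{-3/2})$. Since $(1+\sqrt{1+\kappa})^2=\kappa+2+2\sqrt{1+\kappa}$, it follows that

$$2s(2-s)\phi(\tau)\le\frac{\sigma K}\tau+O\Big(\frac{\sigma K}{\tau^{3/2}}+\sqrt{\frac{\sigma K}\tau}+b\Big),$$

with absolute constants. The integral of the right side over $[\tau',\Lambda]$ is at most $\sigma K\ln(\Lambda/\tau')+O(\sigma K+b\Lambda)$, because $2\sqrt{\sigma K\Lambda}\le\sigma K+\Lambda$. The term $1$ in (3.5) is absorbed since $b\Lambda\ge\ln2$ and $s(2-s)\le1$. This proves (3.2). □

Taking $\varepsilon'=2\varepsilon$ gives the upper bound in (1.4). If $R\ge4\varepsilon$, we may also take $\varepsilon'=\sqrt{R\varepsilon}$. This shows that, for fixed $s$ and $\sigma$, Algorithm 3.1 gains half as many digits as (1.2) in $O(K_{\rm f}(\varepsilon)+\ln(R/\varepsilon))$ steps.

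The additive logarithm in (3.2) cannot be dropped in general. If $N=M=1$, $A=1$ and all the sets are $\{0\}$, then (1.2) with $\sigma=1$ terminates in one step, while (3.1) multiplies the error by $1-s$.

## 4. Examples

Fix $s,\sigma\in(0,2)$. Constants in $O(\cdot)$ now depend only on $s$ and $\sigma$, and $\Lambda$ is sufficiently large.

*Example 4.1.* Put $R=1$, $\varepsilon=e^{-\Lambda}$, and

$$\Delta=(\ln\Lambda)^2,\qquad n=\lfloor\Lambda/\Delta\rfloor-1,\qquad a_j=\varepsilon e^{j\Delta},\qquad h_j=j\Lambda^{-4}\qquad(0\le j\le n).$$

Then $a_n\le e^{-\Delta}$ and $h_j\le h:=\Lambda^{-3}$. The ratio $a_j/a_{j-1}=e^\Delta$ grows faster than every power of $\Lambda$.

The unknown $x\in\mathbb R^{2n+1}$ has coordinates $v$ and $u_{j+},u_{j-}$ for $1\le j\le n$. With $\zeta_{j\pm}=\pm a_j/2$, the constraints are

$$v=0,\qquad \sqrt{h_j}\,u_{j\pm}=\sqrt{h_j}\,\zeta_{j\pm},\qquad \big|\sqrt{1-h_j}\,u_{j\pm}\big|\le\sqrt{1-h_j}\,a_j.\tag{4.1}$$

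They have the form $Ax\in Q_1$, where $Q_1$ is a product of points and intervals and $A^TA=I$. Take $t=r=1$, $C_1=\mathbb R^{2n+1}$, $\alpha_1=1/\Lambda$ and $\beta_1=1-1/\Lambda$. Then $L=1$ and there is a unique solution $z$. Let $B$ be the unit ball about $z$.

**Theorem 4.2.** *In Example 4.1, as $\Lambda\to\infty$,*

$$K_{\rm f}(\varepsilon)\le(1+o(1))\frac{\Delta\Lambda^4}\sigma,\qquad K_{\rm e}(2\varepsilon)\ge(1-o(1))\frac{\Delta\Lambda^4}2\ln\Lambda.\tag{4.2}$$

*Proof.* We have $p=\beta_1F$, where

$$2F(x)=v^2+\sum_{j,\pm}\Big[h_j(u_{j\pm}-\zeta_{j\pm})^2+(1-h_j)\operatorname{dist}(u_{j\pm},[-a_j,a_j])^2\Big].$$

Both methods take steps $x'=x-\gamma\nabla F(x)$. For (1.2), $\gamma=\beta_1\sigma$. For (3.1), $\gamma=\gamma_k:=2sF(x^k)/\|\nabla F(x^k)\|^2$.

Consider a coordinate $u=u_{j\pm}$ of level $j$, and write $\zeta=\zeta_{j\pm}$. Call $u$ *inside* if $|u|\le a_j$, and *outside* otherwise. One step gives

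$$\begin{aligned}v'&=(1-\gamma)v,\\ u'-\zeta&=(1-\gamma h_j)(u-\zeta)&&\text{if $u$ is inside},\\ u'-\omega&=(1-\gamma)(u-\omega)&&\text{if $u$ is outside},\end{aligned}\tag{4.3}$$

where $\omega=h_j\zeta+(1-h_j)a_j\operatorname{sgn}u$. The number $\omega$ has the sign of $u$, and $|\omega|\le(1-h_j/2)a_j$. For $0<\gamma\le3$, an inside coordinate stays inside. For $1\le\gamma\le3$ and $u$ outside,

$$|u'|\ge(\gamma-1)|u|-3a_j,\qquad\text{and}\qquad |u'|\le(\gamma-1)|u|\ \text{ if $u'$ is outside}.\tag{4.4}$$

Indeed, $u'=\gamma\omega-(\gamma-1)u$, and $u'$ can be outside only on the side opposite to $u$.

*Step 1.* We bound $K_{\rm f}$. Here $|1-\gamma|$ is bounded away from $1$. From any point of $B$, all the coordinates $u_{j\pm}$ are inside after $O(\Lambda)$ steps. For $\gamma\ge1$ this follows from (4.4). For $\gamma<1$, an outside coordinate approaches $\omega$ geometrically without changing sign, and it is inside once $|u-\omega|\le h_ja_j/2$.

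After $k\ge(1+1/\ln\Lambda)\Delta\Lambda^4/\gamma$ further steps,

$$|u-\zeta|\le\tfrac32a_je^{-\gamma h_jk}\le\tfrac32\,\varepsilon/\Lambda,\qquad |v|\le\varepsilon/\Lambda.$$

The distance to $z$ is then at most $\varepsilon$. This proves the first inequality in (4.2).

*Step 2.* Let $\delta=\Lambda^{-1/2}$ and $J=[2-\delta,2+\delta]$. We find $x^0\in B$ for which Algorithm 3.1 satisfies

$$\gamma_k\in J\qquad(0\le k\le\Lambda^5).\tag{4.5}$$

Put $\eta=\Lambda^{-4}$, $w_*=(2-s)/s$ and $v_*=a_n\sqrt{h_n/(2w_*)}$. Take

$$v^0\in[v_*/2,2v_*],\qquad u^0_{n\pm}=0,\qquad u^0_{j\pm}=\eta v_*+h_j\zeta_{j\pm}\quad(j<n).\tag{4.6}$$

Then $\|x^0-z\|=O(a_n)$, so $x^0\in B$. Since $a_{n-1}=o(\eta v_*)$, the coordinates of levels $j<n$ are outside and satisfy $\eta/3\le|u^0|/|v^0|\le3\eta$.

With sums taken over the coordinates that are inside at time $k$, define

$$W_k=\sum h_j(u^k-\zeta)^2,\qquad m_k=\frac1{W_k}\sum h_j^2(u^k-\zeta)^2\in[0,h],\qquad w_k=\frac{W_k}{(v^k)^2}.$$

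Suppose that $\gamma_0,\dots,\gamma_{k-1}\in J$. Then $v^k\neq0$ and $W_k>0$. By (4.3) and (4.4), every coordinate that is outside at time $k$ satisfies

$$a_j<|u^k|\le3\eta|v^k|.\tag{4.7}$$

Since $n\eta^2\le h^2$, these coordinates together contribute $O(h^2(v^k)^2)$ to $2F$ and to $\|\nabla F\|^2$. Thus

$$\gamma_k=s\,\frac{1+w_k+O(h^2)}{1+m_kw_k+O(h^2)}.\tag{4.8}$$

Suppose that also $\gamma_k\in J$. Then (4.8) forces $w_k=O(1)$. The coordinates already inside contribute $W_k\big((1-\gamma_km_k)^2+O(h^2)\big)$ to $W_{k+1}$. By (4.7), those that enter at this step contribute $O(h^2(v^k)^2)$. Hence

$$w_{k+1}=w_k\Big(\frac{1-\gamma_km_k}{\gamma_k-1}\Big)^2+O(h^2).\tag{4.9}$$

In particular, $\gamma_i=s(1+w_i)+O(h)$ for $i=k,k+1$, and therefore

$$\gamma_{k+1}=s+\frac{\gamma_k-s}{(\gamma_k-1)^2}+O(h)=2+(2s-3)(\gamma_k-2)+O(\delta^2).\tag{4.10}$$

*Case I: $1<s<2$.* Take $v^0=v_*$, so that $w_0=w_*$ and $\gamma_0=2+O(h)$. As $|2s-3|<1$, (4.10) gives (4.5) by induction.

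*Case II: $s=1$.* Take $v^0=v_*$, so that $w_0=1$. While the steps remain in $J$, we have $w_k=1+O(\delta)$, and (4.8) gives

$$\frac{1-\gamma_km_k}{\gamma_k-1}=\frac1{w_k}+O(h^2).$$

By (4.9), $w_{k+1}=1/w_k+O(h^2)$, so $|\ln w_{k+1}|\le|\ln w_k|+O(h^2)$. For $k\le\Lambda^5$ this yields $\ln w_{k+1}=O(1/\Lambda)$. Hence $\gamma_{k+1}=2+O(1/\Lambda)\in J$, which closes the induction.

*Case III: $0<s<1$.* Regard $\gamma_k$ as a function of $v^0$. As $v^0$ ranges over $[v_*/2,2v_*]$, the number $w_0$ ranges over $[w_*/4,4w_*]$, so $\gamma_0$ covers $J$. Choose a compact subinterval $I_0$ with $\gamma_0(I_0)=J$.

Suppose that $I_0\supset\dots\supset I_k$ are compact intervals with $\gamma_i(I_i)=J$. Then $\gamma_{k+1}$ is continuous on $I_k$, because no iterate up to $x^{k+1}$ is a solution. Since $|2s-3|>1$, (4.10) shows that $\gamma_{k+1}(I_k)\supset J$. So some compact subinterval $I_{k+1}$ is mapped onto $J$. Any $v^0\in I_{\lfloor\Lambda^5\rfloor}$ gives (4.5).

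*Step 3.* Fix such an $x^0$, and let $k_j\le\infty$ be the first time at which a coordinate of level $j$ is inside. We show that if $k_j\le\Lambda^5$, then at time $k_j$ some inside coordinate of level $j$ has $|u-\zeta|\ge a_j/4$.

For $j=n$ this follows from (4.6). For $j<n$, initially $u_{j+}-u_{j-}=h_ja_j$. Two outside coordinates this close lie on the same side, so (4.3) preserves their difference up to and including time $k_j$. If both are then inside, their errors $u_{j\pm}-\zeta_{j\pm}$ differ by $(1-h_j)a_j$, and the claim follows. If only one is inside, it has $|u|\ge(1-h_j)a_j$, and the claim follows from $|\zeta|=a_j/2$.

Put $\theta=2+2\delta$, so that $1-\gamma_kh_j\ge e^{-\theta h_j}$ for $\gamma_k\in J$. Since $w_k=O(1)$ and $h_j\ge\Lambda^{-4}$, there is a constant $c_1\in(0,1]$, depending only on $s$, such that

$$|v^k|\ge c_1\Lambda^{-2}a_j\,e^{-\theta h_j(k-k_j)}\qquad(k_j\le k\le\Lambda^5).\tag{4.11}$$

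*Step 4.* We show that the levels enter one at a time. Define

$$T_{n+1}=0,\qquad T_j=T_{j+1}+\Big\lfloor\frac{\Delta-12\ln\Lambda}{\theta h_j}\Big\rfloor\quad(1\le j\le n).$$

Summing the harmonic series and using $\ln n\sim\ln\Lambda$, we get

$$T_1=(1+o(1))\frac{\Delta\Lambda^4}2\ln\Lambda\le\Lambda^5.\tag{4.12}$$

We prove by downward induction on $j$ that $k_j\ge T_{j+1}$ and

$$|v^k|\ge c_1\Lambda^{10}a_{j-1}\qquad(0\le k\le T_j).\tag{4.13}$$

Assume $k_j\ge T_{j+1}$, as is the case for $j=n$, and let $k\le T_j$. If $k<k_j$, then (4.7) gives $|v^k|\ge a_j$, which implies (4.13). If $k\ge k_j$, then $\theta h_j(k-k_j)\le\Delta-12\ln\Lambda$, and (4.13) follows from (4.11).

Now let $j\ge2$, and let $u$ be a coordinate of level $j-1$. Up to time $T_j$, each step that starts with $u$ outside lowers $|u|/|v|$ by at most $3/(c_1\Lambda^{10})$, by (4.4) and (4.13). The total loss is $O(\Lambda^{-5})=o(\eta)$. After each such step, therefore,

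$$|u|\ge\frac\eta4|v|\ge\frac{c_1}4\Lambda^6a_{j-1}>a_{j-1}.$$

So $u$ is still outside at time $T_j$, and $k_{j-1}>T_j$. This completes the induction.

For $j=1$, (4.13) gives $d(x^{T_1})\ge c_1\Lambda^{10}\varepsilon>2\varepsilon$. With (4.12), this proves the second inequality in (4.2). □

Since $\Lambda=o(\Delta\Lambda^4)$, Theorems 3.2 and 4.2 give the following answer to our question.

**Corollary 4.3.** *For all fixed $s,\sigma\in(0,2)$, the worst-start ratio (1.3) satisfies (1.4). In particular, for $s=1$,*

$$\lim_{\Lambda\to\infty}\frac{\Gamma(\Lambda)}{\ln\Lambda}=\frac\sigma2.$$

The last example shows that Theorem 3.2 has no analogue for a single common initial point, even in the plane.

*Example 4.4.* Let $\psi$ be the convex $C^1$ function that vanishes on $(-\infty,0]$, equals $e^{-1/\xi}$ for $0<\xi\le1/2$, and is affine on $[1/2,\infty)$. For $x=(u,v)\in\mathbb R^2$, take

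$$C_1=\{v=0\},\qquad C_2=\{u\ge0\},\qquad Ax=(u,0),\qquad Q_1=\operatorname{epi}\psi,$$

with $\alpha_1=s/8$, $\alpha_2=1/2$ and $\beta_1=1/2-s/8$. Then $L=1$ and $S=\{0\}$.

On the half-plane $u\le0$, iteration (1.2) multiplies $u$ by $1-\sigma/2$ and $v$ by $1-\sigma s/8$. From any point of this half-plane it therefore converges linearly:

$$d(y^k)\le(1-\sigma s/8)^k\,d(y^0).$$

For Algorithm 3.1, let $x^0=(u^0,1)$ with $u^0\uparrow0$. Then $\lambda(x^0)\to8/s$, so $u^1=(-3+o(1))u^0$. Hence the initial points with $u^0<0<u^1<1/16$ form a nonempty open set.

If $0<u<1/16$, then $P_{Q_1}(u,0)=(\xi,\psi(\xi))$, where $u=\xi+\psi(\xi)\psi'(\xi)$ and $0<\xi<u$. At $\xi$ we have $\psi=\xi^2\psi'$ and $0<\psi'<1$. Moreover,

$$2p=\alpha_1v^2+\beta_1\psi^2(1+\psi'^2),\qquad \nabla p=(\beta_1\psi\psi',\ \alpha_1v).$$

Thus $\lambda\le1/\alpha_1+2/(\beta_1\psi'^2)$, and one step of (3.1) decreases $u$ by

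$$s\lambda\beta_1\xi^2\psi'^2\le(8\beta_1+2s)\xi^2\le8u^2.$$

So $u^k$ stays in $(0,1/16)$, and $1/u^{k+1}\le1/u^k+16$ for $k\ge1$. On this open set of initial points, (1.2) converges linearly, whereas the extrapolated iterates satisfy

$$d(x^k)\ge\frac1{1/u^1+16k}\qquad(k\ge1).$$
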